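# Sharp Estimation Error Bounds for Domain Generalization by Marginal Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal transfer learning approaches domain generalization by applying a kernel method to pairs made of a feature vector and the empirical distribution of its sample. Blanchard et al. (2021) bound its estimation error over an RKHS ball of radius $R$ by $O(R/\sqrt N)$, where $N$ is the number of training tasks. For Gaussian kernels in dimension $d$, we determine the true dependence on $R$ and on the size $n$ of each sample. With clipped predictions, $R^2$ is replaced by a capacity of order $(\log R/\log\log\log R)^{nd}$ when $n$ is fixed. For large $n$ this capacity saturates at $\exp\{(c_d+o(1))(\log R/\log\log R)^{d/(d+1)}\}$, with an explicit constant $c_d$. Corresponding lower bounds hold for every learning rule.

These results locate the amount of regularization that universal consistency requires. The earlier theory asks for $\lambda\gg1/N$. We show that classification is universally consistent under the agnostic generative model if and only if $\log(1/\lambda)=N^{o(1)}$, given that $\lambda\to0$. Under the two-stage model with arbitrarily growing samples, there is a sharp threshold at $\log(1/\lambda)=\tau_d(\log N)^{1+1/d}\log\log N$, and we compute $\tau_d$.

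## 1 Introduction

In domain generalization (DG), a learner receives labeled samples from $N$ related tasks and must then label a sample from a new task. In a typical medical application, each task is a patient and each sample is a collection of measurements on that patient. Patients are much harder to obtain than measurements, so the central statistical question is how many tasks are needed.

Blanchard et al. (2011, 2021) treat DG as supervised learning on pairs $(\widehat P_X,x)$, where $\widehat P_X$ is the empirical distribution of the sample containing $x$. Their algorithm minimizes an empirical risk plus $\lambda\|f\|^2$ over a reproducing kernel Hilbert space (RKHS). Their main theorem (2021, Theorem 11) states that for a bounded kernel, a Lipschitz loss and $R\ge1$, with probability at least $1-\delta$,

$$
\sup_{\|f\|\le R}|\widehat{\mathcal E}(f)-\mathcal E(f)|\le CR\sqrt{\log(2/\delta)/N}.\tag{1}
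$$

They deduce universal consistency when $\lambda\to0$ and $\lambda N/\log N\to\infty$. When the sample size $n$ grows as well, their condition for Gaussian kernels is $\lambda\min(N,n)\to\infty$.

The bound (1) uses nothing about the kernel except boundedness. We study the principal example of that work, in which all three constituent kernels are Gaussian. Although the input space is infinite dimensional, the number of tasks needed to compete with the clipped ball turns out to grow more slowly than any power of $R$. This number also increases with $n$ before it saturates. Larger samples can therefore require *more* regularization, whereas the condition $\lambda n\to\infty$ suggests that they require less.

Specifically, this work provides (i) two-sided capacity bounds for every $n$, with the exact leading constant for large $n$; (ii) an estimation error bound in terms of this capacity, together with a minimax lower bound; (iii) an improvement of (1) to order $\sqrt{R/N}$ for unclipped predictors of bounded risk; (iv) sharp regularization thresholds under both generative models; and (v) nearly parametric learning rates without tuning. The learning algorithm is unchanged, except that its output is clipped where we say so. Clipping does not alter predicted class labels.

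## 2 Formal Setting

We use the framework of Blanchard et al. (2021). Let $\mathcal X$ be a compact metric space, let $\mathcal Y\subset\mathbb R$, and let $\mathfrak P_{\mathcal X}$ be the set of probability measures on $\mathcal X$ with the weak topology. A sample $S=(X_j,Y_j)_{j\le|S|}$ is finite and nonempty, and $\widehat P_X$ denotes the empirical distribution of its inputs.

### 2.1 Data Generation Models

**(AGM)** In the *agnostic generative model*, the samples $S_1,\dots,S_N$ are i.i.d. Their sizes, and the dependence within each sample, are arbitrary.

**(2SGM)** In the *two-stage generative model*, each sample is produced independently by drawing $(P_{XY},n)\sim\mu\otimes\nu$ and then $n$ i.i.d. points from $P_{XY}$. This is a special case of **(AGM)**.

### 2.2 Losses and Risks

For $f:\mathfrak P_{\mathcal X}\times\mathcal X\to\mathbb R$, put

$$
\mathcal L(S,f)=\frac1{|S|}\sum_j\ell(f(\widehat P_X,X_j),Y_j),\qquad
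\mathcal E(f)=\mathbb E\,\mathcal L(S,f),\qquad
\widehat{\mathcal E}(f)=\frac1N\sum_{i=1}^N\mathcal L(S_i,f).
$$

Let $\mathcal E^*$ be the infimum of $\mathcal E$ over measurable $f$. Under **(2SGM)** there is also the idealized risk $\mathcal E^\infty(f)=\mathbb E\,\ell(f(P_X,X),Y)$, where $P_{XY}\sim\mu$ and $(X,Y)\sim P_{XY}$.

Write $\bar t$ for the projection of $t$ onto $[-1,1]$. The first of the following conditions is assumed throughout, and the second only where stated.

**(LB)** The loss $\ell\ge0$ is $L_\ell$-Lipschitz in its first argument, and $\sup_y\ell(0,y)\le B_0$ for some $B_0\geq 1$.

**(L-Clip)** $\ell(\bar t,y)\le\ell(t,y)$ for all $t,y$.

Both hold for the hinge loss $(1-yt)_+$ with $\mathcal Y=\{-1,1\}$, and for the $\epsilon$-insensitive loss with $\mathcal Y\subset[-1,1]$.

## 3 Related Work

### 3.1 Domain Generalization and Distributional Inputs

Muandet et al. (2013) and Deshmukh et al. (2019) extend the analysis of marginal transfer learning to learned features and to multiclass problems. Their bounds remain polynomial in the norm of the predictor. Holzleitner et al. (2023) and Liu and Zhou (2026) analyze other estimators, based on functional regression and on transformers. Wang et al. (2026) give Rademacher bounds under a curvature assumption.

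Distribution regression and classification correspond to the case of one label per task. The rates of Szabó et al. (2016) take the spectral decay of the kernel as an assumption, and Bachoc et al. (2023) improve the control of the second sampling stage. Fiedler (2026) proves consistency of clipped support vector machines on distributions, again assuming $\lambda N/\log N\to\infty$. These works evaluate the predictor at the true test distribution, whereas $\mathcal E$ evaluates it at a test sample. To our knowledge, the capacity of the kernel studied here has not previously been determined.

### 3.2 Capacity of Gaussian Kernels

On Euclidean spaces, it is well known that smooth kernels allow weaker regularization (Steinwart, 2005) and that clipping improves error bounds (Chen et al., 2004; Steinwart and Christmann, 2008). There the Gaussian kernel has effective dimension of order $(\log R/\log\log R)^d$ at precision $1/R$ (see Kühn, 2011; Janz et al., 2026). Our passage from capacity to error bounds uses the standard methods of this literature. The new work lies in computing the capacity on spaces of samples and distributions, and in the resulting inconsistency constructions.

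The computation rests on counting partitions, with asymptotics that go back to Hardy and Ramanujan (1918) and Meinardus (1954). Griebel and Oettershagen (2016) used such counts to approximate analytic functions of infinitely many variables. We also borrow the tensor feature map of Christmann and Steinwart (2010), the geometric model for random partitions of Fristedt (1993), and the classical factorization of moment determinants, as used for example by Lindsay (1989).

## 4 Learning Algorithm

We make the following assumption unless otherwise indicated.

**(K-Gauss)** The set $\mathcal X\subset\mathbb R^d$ is compact with nonempty interior. The kernels $k_X$ and $k'_X$ are Gaussian with fixed bandwidths $\sigma_X$ and $\sigma'_X$. With $\Psi(P)=\int k'_X(x,\cdot)\,dP(x)$ and a fixed $\sigma_P>0$,

$$
k_P(P,P')=e^{-\|\Psi(P)-\Psi(P')\|^2/2\sigma_P^2},\qquad
\bar k((P,x),(P',x'))=k_P(P,P')\,k_X(x,x').
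$$

Let $\mathcal H$ be the RKHS of $\bar k$ and $\mathcal B(R)$ its closed ball of radius $R$. The algorithm returns a measurable minimizer

$$
\widehat f_\lambda\in\arg\min_{f\in\mathcal H}\ \widehat{\mathcal E}(f)+\lambda\|f\|^2,
$$

and we write $\check f_\lambda$ for its clipped version. Comparison with $f=0$ gives $\|\widehat f_\lambda\|\le R_\lambda:=\sqrt{B_0/\lambda}$.

The space $\mathcal H$ is dense in the continuous functions on $\mathfrak P_{\mathcal X}\times\mathcal X$ (Blanchard et al., 2021, Theorem 13). Hence, under **(LB)**, restricting to $\mathcal H$ changes neither $\inf\mathcal E$ nor $\inf\mathcal E^\infty$.

## 5 Learning Theoretic Study

Unless stated otherwise, positive constants $c,C$ depend only on $\mathcal X$, the bandwidths and the loss. They may change from line to line.

### 5.1 Capacity of the Augmented Feature Space

Let $\mathfrak P_n$ be the set of empirical distributions of $n$ points, and let $\Omega_n$ be the set of pairs $(P,x)$ with $P\in\mathfrak P_n$ and $x$ an atom of $P$. Put $\mathfrak P_\infty=\mathfrak P_{\mathcal X}$ and $\Omega_\infty=\mathfrak P_{\mathcal X}\times\mathcal X$. We measure capacity in two ways.

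- $D_n(R)$ is the least dimension of a subspace $E\subset\mathcal H$ such that $\operatorname{dist}(\bar k(z,\cdot),E)\le1/R$ for all $z\in\Omega_n$.
- $V_n(R)$ is the largest size of an $R$-separated family in $\mathfrak P_n$. Here $P_1,\dots,P_M$ are *$R$-separated* if there are $f_i\in\mathcal H$ with $\sum_i\|f_i\|\le R$, $f_i(P_i,\cdot)\ge1$, and $f_i(P_j,\cdot)=0$ for $j\ne i$.

Clearly $D_n\le D_\infty$. Also $V_n(R)\le D_n(2R)$, because the projections of the functions $\sum_i\pm f_i$ onto $E$ realize every sign pattern on $M$ points of $\Omega_n$.

With $n_M=\min(n,\lceil\log M\rceil)$, define

$$
T(M,n)=n_M^{1+1/d}\,M^{1/(dn_M)}\log\log M,
$$

$$
T_*(M)=\tau_d(\log M)^{1+1/d}\log\log M,\qquad
\tau_d=(d+1)^{-1-1/d}\,\zeta(d+1)^{-1/d},
$$

where $\zeta$ is the Riemann zeta function. For instance, $\tau_1=3/(2\pi^2)$.

**Theorem 1 (Capacity).**

*(a) There are $c,C,M_0$ such that for all integers $M\ge M_0$ and all $1\le n\le\infty$,*

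$$
D_n\big(e^{cT(M,n)}\big)\le M\le V_n\big(e^{CT(M,n)}\big).
$$

*(b) For each $\varepsilon\in(0,1)$ there is $A\ge1$ such that for all sufficiently large $M$ and all $n\ge A\log M$,*

$$
D_\infty\big(e^{(1-\varepsilon)T_*(M)/2}\big)\le M\le V_n\big(e^{(1+\varepsilon)T_*(M)/2}\big).
$$

The proof is in Sections A.1–A.3. Inverting these relations gives, as $R\to\infty$,

$$
D_n(R)\asymp\Big(\frac{\log R}{\log\log\log R}\Big)^{nd}\quad\text{for fixed }n<\infty,\tag{2}
$$

$$
\log D_\infty(R)\sim\Big(\frac{2(d+1)}{d\,\tau_d}\cdot\frac{\log R}{\log\log R}\Big)^{d/(d+1)}.\tag{3}
$$

The constants in (2) depend on $n$, and both statements also hold with $V$ in place of $D$.

Let $H(\epsilon)$ be the logarithm of the size of a smallest $\epsilon$-net of $\mathcal B(1)$ in the supremum norm. Projecting onto $E$ and covering the unit ball of $E$ gives

$$
H(\epsilon)\le D_\infty(2/\epsilon)\log(1+4/\epsilon)=\epsilon^{-o(1)}\quad(\epsilon\to0).\tag{4}
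$$

### 5.2 Estimation Error over RKHS Balls

**Theorem 2 (Sharp uniform estimation error control).** *Let $R\ge1$ and $\delta\in(0,1)$.*

*(a) Assume **(AGM)** with all samples of size $n$, or with arbitrary sizes if $n=\infty$. With probability at least $1-\delta$,*

$$
\sup_{f\in\mathcal B(R)}|\widehat{\mathcal E}(\bar f)-\mathcal E(\bar f)|\le C\sqrt{\frac{D_n(R)+\log(2/\delta)}N}.
$$

*(b) Take the hinge loss, $n<\infty$, and an integer $1\le M\le\min(V_n(R),N)$. For every learning rule $\widehat f$, there is an **(AGM)** distribution with samples of size $n$ for which*

$$
\mathbb E\,\mathcal E(\widehat f)-\inf_{f\in\mathcal B(R)}\mathcal E(\bar f)\ge\tfrac18\sqrt{M/N}.
$$

Together with Theorem 1, this says that the worst-case error reaches the order $\sqrt{M/N}$ when $\log R\asymp T(M,n)$. If $n/\log M\to\infty$, it does so when $\log R=(\frac12+o(1))T_*(M)$. Applying (b) to empirical risk minimization over the clipped ball shows that the uniform deviation in (a) is sharp in the same sense.

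**Proof.** (a) Choose one augmented example $(z_i,Y_i)$ uniformly from each $S_i$, and let $\epsilon_i$ be independent random signs. By Theorem 5 of Blanchard et al. (2021), with probability at least $1-\delta$ the supremum is at most

$$
2\,\mathbb E\sup_{f\in\mathcal B(R)}\Big|\frac1N\sum_i\epsilon_i\ell(\bar f(z_i),Y_i)\Big|+(B_0+L_\ell)\sqrt{\frac{\log(1/\delta)}{2N}}.
$$

Let $E$ attain $D_n(R)$, and write $f=f_1+f_2$ with $f_1\in E$ and $f_2\perp E$. On $\Omega_n$, the value $f_2(z)$ is the inner product of $f$ with a vector of norm at most $1/R$. So $|f_2|\le1$ there, and the class of all $f_2$ has Rademacher average at most $N^{-1/2}$.

Let $f_1'$ be $f_1$ clipped to $[-2,2]$. Then $\bar f=\overline{f_1'+f_2}$ on $\Omega_n$. The class of all $f_1'$ is bounded and has pseudo-dimension at most $D_n(R)$. Its Rademacher average is therefore at most $C\sqrt{(D_n(R)+1)/N}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8). The contraction inequality completes the proof.

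(b) We use Assouad's method. Let $P_1,\dots,P_M\in\mathfrak P_n$ be $R$-separated, let $\gamma=\frac14\sqrt{M/N}$, and let $s\in\{-1,1\}^M$. To generate a sample, draw $I$ uniformly from $\{1,\dots,M\}$, use the $n$ points of $P_I$ as inputs, and give them a common label of mean $\gamma s_I$.

For any $f$, put $b_i=\int\bar f(P_i,x)\,dP_i(x)$. Then $\mathcal E(f)\ge\mathcal E(\bar f)=1-\frac\gamma M\sum_is_ib_i$. The clipped version of $\sum_is_if_i\in\mathcal B(R)$ has risk $1-\gamma$.

Flipping one sign $s_i$ gives two laws of the training data with Kullback–Leibler divergence $\frac NM\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac3{16}$. Their total variation distance is thus at most $\frac12$. For uniformly random $s$, it follows that $\mathbb E(1-s_ib_i)\ge\frac12$ for each $i$, and the average excess risk is at least $\gamma/2$. ∎

The capacity bound also improves (1) without any clipping.

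**Proposition 3 (Unclipped predictors).** *Assume **(AGM)** and $R\ge1$, and let $\Delta=CR\log(2/\delta)/N$. With probability at least $1-\delta$, every $f\in\mathcal B(R)$ satisfies*

$$
|\widehat{\mathcal E}(f)-\mathcal E(f)|\le\sqrt{\mathcal E(f)\Delta}+\Delta.
$$

**Proof.** The functions $g=\mathcal L(\cdot,f)/(B_0+L_\ell R)$ take values in $[0,1]$ and have supremum norm entropy at most $H$. Let $\pi_jg$ be a nearest point in a smallest $2^{-j}$-net. Put $g_0=0$ and $g_j=(\pi_jg-2^{-j})_+$ for $j\ge1$, so that $0\le g_j\le g$ and $g-g_j\le2^{1-j}$.

The increment $u_j=g_j-g_{j-1}$ satisfies $|u_j|\le\min(g,2^{2-j})$ and ranges over at most $e^{2H(2^{-j})}$ functions. Let $t_j=2H(2^{-j})+\log(2^{j+1}/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ the empirical and true means of every $u_j$ differ by at most

$$
C\sqrt{2^{-j}t_j\,\mathbb Eg/N}+C2^{-j}t_j/N.
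$$

By (4), $t_j\le C2^{j/2}\log(2/\delta)$. Sum over $j$ and rescale. ∎

### 5.3 Consistency and Rates under the Agnostic Generative Model

**Theorem 4 (Universal consistency).** *Assume **(AGM)** with a fixed distribution, and let $\lambda=\lambda_N\to0$.*

*(a) If $\lambda N^2/\log^2N\to\infty$, then $\mathcal E(\widehat f_\lambda)\to\mathcal E^*$ almost surely.*

*(b) If **(L-Clip)** holds and $\log\log(1/\lambda)=o(\log N)$, then $\mathcal E(\check f_\lambda)\to\mathcal E^*$ almost surely.*

*(c) For the hinge loss, the growth condition in (b) is necessary. If it fails, there is a fixed distribution for which neither $\mathcal E(\check f_\lambda)$ nor the misclassification risk of $\operatorname{sign}\widehat f_\lambda$ converges in probability to its Bayes value.*

The excess misclassification risk is at most the excess hinge risk. Thus (b) and (c) characterize universal consistency for classification among sequences $\lambda_N\to0$.

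**Proof.** For each $f_0\in\mathcal H$,

$$
\widehat{\mathcal E}(\widehat f_\lambda)\le\widehat{\mathcal E}(f_0)+\lambda\|f_0\|^2.\tag{5}
$$

Hence $\limsup\widehat{\mathcal E}(\widehat f_\lambda)\le\mathcal E^*$ almost surely. Under **(L-Clip)** the same holds for $\check f_\lambda$. Part (a) now follows from Proposition 3, with $R=R_\lambda$ and $\delta=N^{-2}$, and the Borel–Cantelli lemma.

For (b), the proof of Theorem 2(a) applies unchanged to $\mathcal L(S,f)\mathbf 1\{|S|=n\}$, since samples of other sizes drop out of the Rademacher sum. For each fixed $n$, (2) gives $D_n(R_\lambda)=N^{o(1)}$. Taking $\delta=N^{-2}$, we find that samples of size at most $n_0$ contribute $o(1)$ to the uniform deviation, almost surely. By the strong law, the other samples asymptotically contribute at most $C\,\mathbb P(|S|>n_0)$. Let $n_0\to\infty$.

Part (c) is proved in Section A.4. ∎

Since very small values of $\lambda$ cost little, one schedule can handle every polynomial rate of approximation.

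**Corollary 5 (Rates without tuning).** *Assume **(AGM)** and **(L-Clip)**, and let $f^*$ be a Bayes predictor with values in $[-1,1]$. Suppose that for some $b>0$, $v<\infty$ and $\vartheta\in[0,1]$,*

$$
\inf_{f\in\mathcal H}\{\mathcal E(f)+\lambda\|f\|^2\}-\mathcal E^*=O(\lambda^b),
$$

$$
\mathbb E\big(\mathcal L(S,\bar f)-\mathcal L(S,f^*)\big)^2\le v\,(\mathcal E(\bar f)-\mathcal E^*)^\vartheta\quad\text{for all }f\in\mathcal H.
$$

*Let $\lambda=N^{-\log\log N}$. For large $N$, with probability at least $1-2/N$,*

$$
\mathcal E(\check f_\lambda)-\mathcal E^*\le N^{-1/(2-\vartheta)}\exp\big(C(\log N)^{d/(d+1)}\big).
$$

The variance condition always holds with $\vartheta=0$, which gives the rate $N^{-1/2+o(1)}$. With $\vartheta=1$ the rate is $N^{-1+o(1)}$. By comparison, (1) with $R=R_\lambda$ gives $N^{-b/(2b+1)}$ after tuning $\lambda$.

**Proof.** Let $e(f)=\mathcal E(\bar f)-\mathcal E^*$ and $\widehat e(f)=\widehat{\mathcal E}(\bar f)-\widehat{\mathcal E}(f^*)$. By (3) and (4),

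$$
t:=\frac{H(1/(NR'))+\log(2N)}N\le N^{-1}e^{C(\log N)^{d/(d+1)}},\qquad R':=2R_\lambda.
$$

Apply Bernstein's inequality on a $1/N$-net of $\mathcal B(R')$, followed by Young's inequality. With probability at least $1-1/N$,

$$
|\widehat e(f)-e(f)|\le\tfrac12e(f)+C_vt^{1/(2-\vartheta)}\quad\text{for all }f\in\mathcal B(R').
$$

For large $N$ there is $f_0$ with $\mathcal E(f_0)+\lambda\|f_0\|^2\le\mathcal E^*+N^{-2}$, and it lies in $\mathcal B(R')$. The variable $\widehat{\mathcal E}(f_0)-\widehat{\mathcal E}(\bar f_0)$ is nonnegative with mean at most $N^{-2}$. It is therefore at most $1/N$ with probability at least $1-1/N$. Then (5) gives $\widehat e(\widehat f_\lambda)\le\widehat e(f_0)+2/N$. Apply the last display to $\widehat f_\lambda$ and to $f_0$, using $e(f_0)\le N^{-2}$. ∎

### 5.4 Growing Samples under the Two-Stage Generative Model

Now $\mu$ is fixed and $\nu=\nu_N$, with $n\to\infty$ in probability. The risk $\mathcal E$ depends on $N$ through $\nu_N$. As in Corollary 16 of Blanchard et al. (2021), we ask whether it converges to $\inf\mathcal E^\infty$.

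**Lemma 6.** *Every measurable $f$ satisfies $\mathcal E(f)\ge\inf\mathcal E^\infty$. Every fixed continuous $f_0$ satisfies $\mathcal E(f_0)\to\mathcal E^\infty(f_0)$.*

**Proof.** By exchangeability, $\mathcal E(f)=\mathbb E\,\ell(f(\widehat P_X,X_1),Y_1)$. Given $(P_{XY},X_1,Y_1)$, the law of $(n,X_2,\dots,X_n)$ depends only on $P_X$. So the prediction is independent of $Y_1$ given $(P_X,X_1)$, and

$$
\mathcal E(f)\ge\mathbb E\inf_t\mathbb E[\ell(t,Y_1)\mid P_X,X_1]=\inf\mathcal E^\infty.
$$

Next, $|\mathcal E(f_0)-\mathcal E^\infty(f_0)|\le L_\ell\,\mathbb E\sup_x|f_0(\widehat P_X,x)-f_0(P_X,x)|$. This tends to zero because $f_0$ is bounded and uniformly continuous and empirical measures converge weakly. ∎

**Theorem 7 (Threshold for growing samples).** *Let $\lambda_N\to0$ and $\varrho=\limsup_N\log(1/\lambda_N)/T_*(N)$.*

*(a) If $\lambda N^2\to\infty$, then $\mathcal E(\widehat f_\lambda)\to\inf\mathcal E^\infty$ in probability.*

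*(b) If **(L-Clip)** holds and $\varrho<1$, then $\mathcal E(\check f_\lambda)\to\inf\mathcal E^\infty$ in probability.*

*(c) For the hinge loss and $\varrho>1$, there are a fixed $\mu$ and integers $n_N^0$ with the following property. Whenever $\nu_N=\delta_{n_N}$ with $n_N\ge n_N^0$, consistency fails for both the clipped hinge risk and the misclassification risk.*

**Proof.** By (5), Chebyshev's inequality and Lemma 6, $\widehat{\mathcal E}(\widehat f_\lambda)\le\inf\mathcal E^\infty+o_P(1)$. By the lower bound in Lemma 6, only the estimation error remains to be controlled. For (a), use Proposition 3.

For (b), choose $\varepsilon>0$ with $\varrho<(1-\varepsilon)^3$. Theorem 1(b) with $M=\lfloor N^{1-\varepsilon}\rfloor$ gives $D_\infty(R_\lambda)\le N^{1-\varepsilon}$ for large $N$. Now apply Theorem 2(a).

Part (c) is proved in Section A.4. ∎

**Remark 8.** Lemma 6 does not involve the kernel. Using (1) in place of Proposition 3 shows that $\mathcal E(\widehat f_\lambda)\to\inf\mathcal E^\infty$ in probability for every bounded universal kernel, provided $\lambda\to0$ and $\lambda N\to\infty$. This removes both the Hölder assumption and the coupling between $\lambda$ and $n$ from the consistency statement of their Corollary 16.

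**Remark 9.** Take $\lambda_N=\exp(-\log^3N)$. Classification is then consistent for every fixed **(AGM)** distribution, but by Theorem 7(c) it can fail when the samples grow quickly. Subsampling each task to size $\lceil\sqrt{\log N}\rceil$ restores consistency, by Theorem 1(a) with $M=\lfloor\sqrt N\rfloor$ and the proof of Theorem 7(b). Subsampling thus acts as a regularizer.

## 6 Discussion

For Gaussian kernels, we have identified the worst-case number of tasks that marginal transfer learning needs, jointly in the radius and the sample size. The answer comes from counting symmetric polynomials in the points of a sample. For small samples this count is that of a problem in dimension $nd$. For large samples it becomes a partition count, which explains the constant $\zeta(d+1)$.

Several questions remain open. We do not settle the boundary case $\varrho=1$, or the leading constant in Theorem 1(a) when $n=O(\log M)$. The lower bound in Theorem 2(b) uses the dependence within samples that **(AGM)** permits, so **(2SGM)** may be easier at a prescribed moderate $n$. Finally, Theorem 7 concerns test samples with the same size distribution as the training samples. A larger test sample can be split into samples of that size, but we make no claim about inserting the true marginal directly into $\widehat f_\lambda$.

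## Appendix A. Proofs and Technical Details

Throughout the appendix, $L=\log M$ and $\zeta=\zeta(d+1)$.

### A.1 Feature Maps

After translating and rescaling, assume that $\sigma'_X=1$ and $[0,s]^d\subset\mathcal X\subset\{\|x\|\le\rho\}$, where $0<s\le1$. Put

$$
w(x)=e^{-x\cdot x/2},\qquad\phi(x)=\big(w(x)x^\beta/\sqrt{\beta!}\big)_{\beta\in\mathbb N_0^d},\qquad\operatorname{Exp}(u)=\big(u^{\otimes l}/\sqrt{l!}\big)_{l\ge0}.
$$

Then $\phi$ is a feature map for $k'_X$, and we identify $\Psi(P)$ with $\int\phi\,dP$. Also $\langle\operatorname{Exp}u,\operatorname{Exp}v\rangle=e^{\langle u,v\rangle}$, including for complex vectors. Hence $k_P$ has the feature map $W(P)\operatorname{Exp}(\Psi(P)/\sigma_P)$, where $W(P)=e^{-\|\Psi(P)\|^2/2\sigma_P^2}\in[c,1]$. Similarly, $\bar k$ has the feature map

$$
e^{-\|u\|^2/2}\operatorname{Exp}(u),\qquad u=(x/\sigma_X,\ \Psi(P)/\sigma_P).
$$

The prefactor is at most one, and the closed span of these features is isometric to $\mathcal H$. To bound $D_n(R)$, it therefore suffices to approximate $\operatorname{Exp}(u)$ within $1/R$ by a subspace.

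For the lower bounds we use three facts.

**(F1)** If $q$ is a polynomial of degree at most $j$ whose coefficients have absolute sum $|q|_1$, then $\|wq\|_{k'_X}\le\sqrt{j!}\,|q|_1$. This follows from $\beta!\le|\beta|!$.

**(F2)** The function $P\mapsto W(P)\prod_{i=1}^l(c_i+\int h_i\,dP)$ has $k_P$-norm at most $\sqrt{l!}\prod_i(|c_i|+\sigma_P\|h_i\|_{k'_X})$. To see this, expand the product and represent each term by a tensor.

**(F3)** If $g_i(P_j)=\delta_{ij}$ and $\|g_i\|_{k_P}\le R$ for $i,j\le M$, then $P_1,\dots,P_M$ are $CMR$-separated. Indeed, take $f_i(P,x)=g_i(P)k_X(x,0)/\min_{\mathcal X}k_X(\cdot,0)$.

### A.2 Upper Bounds in Theorem 1

#### A.2.1 Counting Partitions

Let $p(m,n)$ be the number of multisets of at most $n$ nonzero multi-indices whose degrees sum to at most $m$. For finite $n$, this is the dimension of the space of symmetric polynomials of degree at most $m$ in $n$ points of $\mathbb R^d$.

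The generating function gives, as $t\downarrow0$,

$$
\log p(m,\infty)\le tm+\sum_{l\ge1}\frac{(1-e^{-lt})^{-d}-1}l=tm+(\zeta+o(1))t^{-d}.\tag{6}
$$

The last step is dominated convergence, using $(1-e^{-y})^{-d}-1\le Cy^{-d}$.

For finite $n$, pad each multiset with zeros to size $n$. For $0<t\le1$ and $0<y\le\frac12$,

$$
p(m,n)\le e^{tm}y^{-n}\prod_{\beta\in\mathbb N_0^d}(1-ye^{-t|\beta|})^{-1}\le y^{-n}\exp\big(tm+2y(2/t)^d\big).
$$

Taking $t=n/m$ and $y=nt^d/2$ gives a constant $C_0=C_0(d)$ such that

$$
p(m,n)\le(C_0m^d/n^{d+1})^n\quad\text{whenever }m\ge n^{1+1/d}.\tag{7}
$$

#### A.2.2 Two Approximation Bounds

**Lemma 10.** *Let $J'=d+\binom{J+d}d$. For all large $J$, all $m\ge1$ and all $n\le\infty$,*

$$
D_n\Big(\big(\sqrt J/2\rho\big)^me^{-CJ}\Big)\le(m+1)^{J'}p(m,n).\tag{8}
$$

*For all large $m$ and all $n<\infty$,*

$$
D_n\Big(\big(\sqrt{\log m}/2\rho\big)^me^{-C\sqrt m}\Big)\le n\,p(m,n).\tag{9}
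$$

**Proof.** Let $F$ be an entire function with values in a Hilbert space, and let $r\ge2$. By Cauchy's estimate, its Taylor polynomial of degree $m$ approximates $F(1)$ within $r^{-m}\sup_{|t|=r}\|F(t)\|$. We apply this to $F(t)=\operatorname{Exp}(u_t)$ for two curves with $u_1=u$.

For (8), split $\phi=(\phi^\le,\phi^>)$ according to whether $|\beta|\le J$, and set

$$
u_t=\Big(\frac{tx}{\sigma_X},\ \frac t{\sigma_P}\int\phi^\le\,dP,\ \frac1{\sigma_P}\int\phi^>(tx')\,dP(x')\Big).
$$

On the circle $|t|=r=\sqrt J/2\rho$,

$$
\|\phi^>(tx')\|^2\le e^{J/4}\sum_{j>J}\frac{(J/4)^j}{j!}\le e^{J/4-J+eJ/4}\le1.
$$

Thus $\|u_t\|^2\le CJ$ and $\|F(t)\|\le e^{CJ}$.

The Taylor polynomial at $t=1$ is a combination of fixed real vectors, with coefficients that are products of two factors. The first factor is a monomial of degree at most $m$ in the $J'$ coordinates of $(x,\int\phi^\le dP)$. The second is a product $\prod_i\int x'^{\beta_i}dP(x')$ with $\sum_i|\beta_i|\le m$. On $\mathfrak P_n$, the second factors span a space of dimension at most $p(m,n)$. So the Taylor polynomials lie in one subspace of dimension at most $(m+1)^{J'}p(m,n)$.

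For (9), write $(P,x)=(\frac1n\sum_j\delta_{x_j},x_1)$ and set

$$
u_t=\Big(\frac{tx_1}{\sigma_X},\ \frac1{n\sigma_P}\sum_j\phi(tx_j)\Big).
$$

For $|t|=r=\sqrt{\log m}/2\rho$, we have $\|\phi(tx_j)\|^2\le e^{2r^2\rho^2}=\sqrt m$, so $\|F(t)\|\le e^{C\sqrt m}$. The Taylor polynomial has degree at most $m$ in $(x_1,\dots,x_n)$ and is symmetric in $x_2,\dots,x_n$. Scalar polynomials of this kind form a space of dimension at most $np(m,n)$. ∎

#### A.2.3 Choice of Parameters

*Part (b).* Let $\eta=\varepsilon/3$ and define $t$ by $(d+1)\zeta t^{-d}=L$, so that $d\zeta t^{-d-1}=d\tau_dL^{1+1/d}$. Take

$$
m=\lfloor(1-\eta)d\tau_dL^{1+1/d}\rfloor,\qquad J=\lceil L^{(1-\eta)/d}\rceil.
$$

By (6), $\log p(m,\infty)\le(1-\frac{\eta d}{d+1}+o(1))L$. Also $J'\log(m+1)=o(L)$. So the right side of (8) is at most $M$ for large $M$. The logarithm of the radius in (8) is $((1-\eta)^2+o(1))T_*(M)/2$, which is large enough.

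*Part (a).* Choose $c_1$ with $C_0c_1^d=1/e$, and choose $\eta_0\in(0,1)$ with $c_1e^{1/(d\eta_0)}\ge2$. If $n\ge\eta_0L$, then $T(M,n)\le CT_*(M)$ and part (b) applies. Otherwise let

$$
m=\lfloor c_1n^{1+1/d}M^{1/(nd)}\rfloor\ge n^{1+1/d}.
$$

By (7), $p(m,n)\le e^{-n}M$. There are two cases.

- If $n\le L^{3/4}$, use (9). Its right side is at most $M$, and $\log m\ge cL^{1/4}$.
- If $n>L^{3/4}$, use (8) with $J=\lceil L^{1/(4d)}\rceil$. Here $\log(m+1)\le CL^{1/4}$, so $J'\log(m+1)\le CL^{1/2}\le n$. Again the right side is at most $M$.

In both cases the logarithm of the radius is at least $cm\log L\ge c'T(M,n)$ for large $M$. ∎

### A.3 Lower Bounds in Theorem 1

#### A.3.1 Large Samples

We prove a local statement, which is needed again in Section A.4. The lower bound in Theorem 1(b) is the case $\theta=1$ and $\mathcal P=\{0\}$.

**Lemma 11.** *For each $\varepsilon\in(0,1)$ there is $A=A(\varepsilon,d)\ge1$ with the following property. Fix $\theta\in(0,1]$ and a finite nonempty set $\mathcal P$ of finitely supported measures on $\mathcal X$ of mass $1-\theta$. Fix a nondegenerate closed interval $\mathcal I\subset[0,s]$ containing no first coordinate of any of their atoms.*

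*Then for all large $M$ and all $n\ge AL$, there are sets $\mathcal Q(P_0)\subset\mathfrak P_n$, $P_0\in\mathcal P$, each consisting of $M$ finitely supported measures on $\mathcal I^d$, such that*

$$
\{P_0+\theta Q:\ P_0\in\mathcal P,\ Q\in\mathcal Q(P_0)\}
$$

*is $e^{(1+\varepsilon)T_*(M)/2}$-separated.*

**Proof.** We may assume $n<\infty$. Constants in this proof may depend on $\varepsilon,\theta,\mathcal P,\mathcal I$, but not on $M$ or $n$. Choose $\eta>0$ with $(1+\eta)^5\le1+\varepsilon$, and define $t$ by $(d+1)\zeta t^{-d}=(1+\eta)L$.

*Step 1: many partitions with few, small parts.* For $\Lambda>1$ put

$$
\alpha_0=\int_{1/\Lambda}^\Lambda\frac{-\log(1-e^{-y})\,y^{d-1}}{(d-1)!}\,dy,\qquad
\alpha_1=\int_{1/\Lambda}^\Lambda\frac{y^d}{(d-1)!\,(e^y-1)}\,dy.
$$

As $\Lambda\to\infty$, these increase to $\zeta$ and $d\zeta$. Fix $\Lambda$ such that $(1+\eta)(\alpha_0+\alpha_1)>(1+\eta/2)(d+1)\zeta$. Let $\mathcal G=\{\beta:1/\Lambda\le t|\beta|\le\Lambda\}$ and $J=\lceil\Lambda/t\rceil\asymp L^{1/d}$.

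Draw $a=(a_\beta)_{\beta\in\mathcal G}\in\mathbb N_0^{\mathcal G}$ with probability $Z^{-1}\exp(-t\sum|\beta|a_\beta)$. Its coordinates are $O(L)$ independent geometric variables with bounded means and variances. Riemann sums and Chebyshev's inequality give

$$
\log Z=(\alpha_0+o(1))t^{-d},\qquad t\sum|\beta|a_\beta=(\alpha_1+o_P(1))t^{-d}.
$$

They also give $\sum a_\beta\le K:=\lfloor AL\rfloor$ with probability tending to one, for a suitable $A(\varepsilon,d)$. Each typical outcome has probability $\exp(-(\alpha_0+\alpha_1+o(1))t^{-d})$. Hence for large $M$ there is a set $\mathcal A$ of at least $M^{1+\eta/2}$ outcomes, all satisfying

$$
\sum a_\beta\le K,\qquad\sum|\beta|a_\beta\le m:=d\zeta t^{-d-1}\le(1+\eta)^2d\tau_dL^{1+1/d}.
$$

*Step 2: a triangular system.* Let $y_0<\dots<y_J$ divide $\mathcal I$ into equal parts, and put $z_\beta=(y_{\beta_1},\dots,y_{\beta_d})$. With $\kappa=\lfloor n/K\rfloor/n\in[\frac1{2K},\frac1K]$, define

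$$
Q_a=\kappa\sum_\beta a_\beta\delta_{z_\beta}+\Big(1-\kappa\sum_\beta a_\beta\Big)\delta_{z_0}\in\mathfrak P_n.
$$

Fix $P_0\in\mathcal P$ and write $P_a=P_0+\theta Q_a$. Let $F$ be the set of all atoms of members of $\mathcal P$. For $\beta\in\mathcal G$, let $h_\beta$ be the multiple of

$$
w(x)\prod_{b\in F}(x_1-b_1)\prod_{i=1}^d\prod_{j<\beta_i}(x_i-y_j)
$$

for which $h_\beta(z_\beta)=1/(\theta\kappa)$. At $z_\beta$, the double product equals $(|\mathcal I|/J)^{|\beta|}\beta!\ge e^{-CJ}$. So (F1) gives

$$
\|h_\beta\|\le e^{CJ}J^{|\beta|/2}.\tag{10}
$$

The function $h_\beta$ vanishes on $F$. It also vanishes at $z_\gamma$ unless $\gamma\ge\beta$ coordinatewise. Order $\mathcal G$ by degree, breaking ties arbitrarily, and put $\psi_\beta(P)=\int h_\beta\,dP$. Then $\psi_\beta(P_a)$ equals $a_\beta$ plus a fixed linear combination of the later coordinates of $a$. Define

$$
g_a(P)=\prod_{\beta\in\mathcal G}\prod_{j=1}^{a_\beta}\big(\psi_\beta(P)-\psi_\beta(P_a)+j\big).
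$$

We have $g_a(P_a)\ge1$. Write $a'\prec a$ if $a'_\beta<a_\beta$ at the last index $\beta$ where they differ. At that index, $\psi_\beta(P_{a'})-\psi_\beta(P_a)\in\{-a_\beta,\dots,-1\}$. Thus $g_a(P_{a'})=0$ whenever $a'\prec a$.

We also need to distinguish the members of $\mathcal P$. For $b\in F$, multiply $w(x)\prod_{j=0}^J(x_1-y_j)$ by a fixed polynomial that vanishes on $F\setminus\{b\}$ but not at $b$. Normalize the result to equal one at $b$. By (F1) this function has norm at most $e^{CJ\log J}$, and its integral against any $P_0'+\theta Q_{a'}$ is $P_0'(\{b\})$. A product of $|\mathcal P|-1$ affine functions of such integrals gives a function $\chi$ with $\chi(P_0'+\theta Q_{a'})=\mathbf 1\{P_0'=P_0\}$.

By (F2), (10) and the bound $|\psi_\beta(P_a)|\le\|h_\beta\|$,

$$
\log\|W\chi g_a\|_{k_P}\le\frac m2\log J+O(JK+K\log K+J\log J)\le\big((1+\eta)^2+o(1)\big)\frac{T_*(M)}2.
$$

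*Step 3: from triangular to diagonal.* Let $v_a$ be the projection of $k_P(P_a,\cdot)$ onto the orthogonal complement of all the vectors $k_P(P_0'+\theta Q_{a'},\cdot)$ with $P_0'\ne P_0$ and $a'\in\mathcal A$. Then $\|v_a\|\le1$. Put $R_0=e^{(1+\eta)^3T_*(M)/2}$. Testing against $W\chi g_a$ shows that $v_a$ has distance at least $1/R_0$ from the span of its predecessors. So the parallelepiped spanned by all the $v_a$ has volume at least $R_0^{-|\mathcal A|}$.

As long as some vector lies within $R_0^{-1-\eta}$ of the span of the others, delete it. Each deletion multiplies the volume by at least $R_0^{1+\eta}$, and the volume never exceeds one. Therefore at least $\frac\eta{1+\eta}|\mathcal A|\ge M$ vectors remain.

Keep $M$ of them, and let $\mathcal Q(P_0)$ consist of the corresponding $Q_a$. The dual basis in their span has norms at most $R_0^{1+\eta}$. Its elements also vanish at every measure built from a different $P_0'$. By (F3), the whole family is $CMR_0^{1+\eta}$-separated. Since $\log M=o(T_*(M))$, the lemma follows. ∎

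#### A.3.2 Small Samples

Fix $A=A(\frac12,d)$. For $n\ge AL$, the lower bound in Theorem 1(a) follows from part (b). Suppose then that $n<AL$, and put

$$
G=\lceil n^{1/d}M^{1/(nd)}\rceil,\qquad B=\min(G,\lceil AL\rceil),\qquad b=\lceil G/B\rceil.
$$

We have $bB\le2G$, $\min(n,G)\le B$, and

$$
\min(n,G)\log G+\log(nb)\le CB\log L.\tag{11}
$$

If $B=G$, then (11) holds because $b=1$ and $\log G\le C\log L$. Otherwise $B\ge AL$, and (11) follows from $n\log G\le C(n\log(2n)+L)$.

Let $\Gamma=\{s/G,2s/G,\dots,s\}$. The grid $\Gamma^d$ has $\binom{G^d}n\ge(G^d/n)^n\ge M$ subsets $\omega$ of size $n$. Let $P_\omega$ be uniform on $\omega$, and let $\omega_i$ be the set of $i$th coordinates of its points. For $a\in\omega$ define

$$
q_a(x)=\prod_{i=1}^d\prod_{y\in\omega_i\setminus\{a_i\}}(x_i-y),\qquad
\pi(x)=\prod_{i=1}^d\prod_{y\in\Gamma\setminus\omega_i}(x_i-y).
$$

Group the linear factors of $\pi$ as $\pi=\pi_1\cdots\pi_b$, where each $\pi_l$ has degree at most $dB$. Set

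$$
g_\omega(P)=\prod_{l=1}^b\det\Big(n\int w\,\pi_l\,q_aq_{a'}\,dP\Big)_{a,a'\in\omega}.
$$

At $P_{\omega'}$, the $l$th matrix is $U\operatorname{diag}(w(x)\pi_l(x))_{x\in\omega'}U^\top$, where $U=(q_a(x))_{a\in\omega,x\in\omega'}$. Hence

$$
g_\omega(P_{\omega'})=(\det U)^{2b}\prod_{x\in\omega'}w(x)^b\pi(x).
$$

If $\omega'\ne\omega$, choose $x\in\omega'\setminus\omega$. Either $x\notin\prod_i\omega_i$ and $\pi(x)=0$, or $q_a(x)=0$ for every $a\in\omega$. In both cases $g_\omega(P_{\omega'})=0$.

If $\omega'=\omega$, then $U$ is diagonal, and (11) gives $|q_a(a)|\ge(s/G)^{d\min(n,G)}\ge e^{-CB\log L}$. Since all distances in $\Gamma$ are at most one,

$$
|\pi(a)|\ge\Big((s/G)^{G-1}\min_{0\le j<G}j!\,(G-1-j)!\Big)^d\ge e^{-CG}.
$$

It follows that $|g_\omega(P_\omega)|\ge e^{-CnG\log L}$.

Finally, $\pi_lq_aq_{a'}$ has degree at most $3dB$ and absolute coefficient sum at most $2^{3dB}$. By (F1), $\|nw\pi_lq_aq_{a'}\|\le e^{CB\log L}$. Expanding the determinants and using (F2) and (11),

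$$
\|Wg_\omega\|_{k_P}\le(n!)^b\sqrt{(nb)!}\;e^{CnbB\log L}\le e^{CnG\log L}.
$$

Normalize these functions and apply (F3), noting that $\log M\le dnG$. This yields $M$ measures in $\mathfrak P_n$ that are $e^{CnG\log L}$-separated. Since $n<AL$, we have $nG\log L\le CT(M,n)$. ∎

### A.4 Proofs of Theorems 4(c) and 7(c)

In both constructions, all labels in a sample equal a single variable $Y$ with $\mathbb P(Y=-1)=\frac14$. This variable is independent of everything used to generate the inputs. The constant $1$ is then a Bayes predictor, for the idealized risks as well. Both the excess misclassification risk of $f$ and the excess hinge risk of $\bar f$ are at least $\frac12\mathbb P(f<0)$, where $f$ is evaluated at a uniformly chosen point of a test sample.

These excess risks are bounded. It therefore suffices to bound their expectations away from zero along a subsequence. Let $d_W$ denote the 1-Wasserstein distance.

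**Lemma 12.** *Take the hinge loss and labels as above. Suppose each sample has a latent index $I$, uniform on $\{1,\dots,M\}$, where $16N\le M\le32N$. Let $P_1,\dots,P_M$ be $R$-separated, and suppose*

$$
\xi:=\lambda R^2+\lambda^{-1/2}\,\mathbb E\,d_W(\widehat P_X,P_I)\le1.
$$

*Then $\mathbb P(\widehat f_\lambda<0)\ge\frac1{256}-C\xi$, where the probability is over training and test data.*

**Proof.** Each $f\in\mathcal B(\lambda^{-1/2})$, including $\widehat f_\lambda$, is $C\lambda^{-1/2}$-Lipschitz for the distance $d_W(P,P')+\|x-x'\|$. So for any 1-Lipschitz function $\varphi$,

$$
\Big|\int\varphi(f(\widehat P_X,x))\,d\widehat P_X-\int\varphi(f(P_I,x))\,dP_I\Big|\le C\lambda^{-1/2}d_W(\widehat P_X,P_I).\tag{12}
$$

Let $I_j$ and $Y_j$ be the index and label of training task $j$, and put

$$
\widetilde{\mathcal E}(f)=\frac1N\sum_j\int\ell(f(P_{I_j},x),Y_j)\,dP_{I_j}(x).
$$

Call a training task *isolated* if no other training task shares its index. Each task is isolated with probability at least $\frac{15}{16}$. With $f_i$ as in the definition of separation, let $f^\circ=\sum_{j\text{ isolated}}Y_jf_{I_j}$. Then $\|f^\circ\|\le R\le\lambda^{-1/2}$ and $\mathbb E\,\widetilde{\mathcal E}(f^\circ)\le\frac1{16}$. By (5) and (12),

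$$
\mathbb E\,\widetilde{\mathcal E}(\widehat f_\lambda)\le\tfrac1{16}+C\xi.
$$

Now take $\varphi(t)=\min(1,(-t)_+)$, which satisfies $1-\ell(t,-1)\le\varphi(t)\le\mathbf 1\{t<0\}$. The isolated tasks with label $-1$ have distinct indices, and their expected number is at least $3N/16$. Summing over them gives

$$
\mathbb E\,\frac1M\sum_{i=1}^M\int\varphi(\widehat f_\lambda(P_i,x))\,dP_i(x)\ge\frac NM\Big(\frac3{16}-\frac1{16}-C\xi\Big)\ge\frac1{256}-C\xi.
$$

Apply (12) to the test sample to conclude. ∎

**Proof of Theorem 4(c).** If the growth condition fails, there is a fixed $n$ such that $\log(1/\lambda_N)\ge N^{2/n}$ for infinitely many $N$. Let a sample consist of the points $(Z_j,0,\dots,0)$, $1\le j\le n$, where

$$
Z_j=\frac{(j-1)s}n+\sum_{l\ge1}\frac{\theta_lU_{jl}}{q_l}
$$

and the $U_{jl}$ are independent and uniform on $\{0,\dots,q_l-1\}$. We choose the parameters recursively, with $\theta_1=s/(4n)$ and $\theta_{l+1}\le\theta_l/(4q_l)$. Write $G_l=q_1\cdots q_l$ and $G_0=1$.

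At stage $l$, take a large $N_l$ in the infinite set above and put $q_l=\lceil(16N_l)^{1/n}/G_{l-1}\rceil$. Truncating the series after $l$ terms produces $M=G_l^n\in[16N_l,32N_l]$ equally likely empirical measures. Their atoms come from $nG_l$ nodes at mutual distance at least $\theta_l/q_l$.

By Lagrange interpolation and (F1), each node $z$ has a function $h_z$ that equals $n$ at $z$, vanishes at the other nodes, and has norm at most $e^{C_lG_l\log G_l}$. Here $C_l$ depends only on $n$ and the earlier stages. The function $W(P)\prod_{j=1}^n\int h_{z_j}dP$ equals $W(P)$ at the measure with atoms $z_1,\dots,z_n$ and vanishes at the others. By (F2) and (F3), the $M$ measures are $R_l$-separated with

$$
\log R_l\le C'_lN_l^{1/n}\log N_l.
$$

We can therefore take $N_l>N_{l-1}$ so large that $\lambda_{N_l}R_l^2\le1/l$. Then set $\theta_{l+1}=\min(\theta_l/(4q_l),\sqrt{\lambda_{N_l}}/l)$. The remaining terms of the series move each point by at most $2\theta_{l+1}$. For $l\ge3$, Lemma 12 applies at $N=N_l$ with $\xi\le3/l$. ∎

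**Proof of Theorem 7(c).** Choose $\varepsilon\in(0,1)$ such that $\log(1/\lambda_N)\ge(1+2\varepsilon)T_*(N)$ for infinitely many $N$. Fix disjoint nondegenerate closed intervals $\mathcal I_1,\mathcal I_2,\ldots\subset[0,s]$. We construct a tree of measures, starting from $\theta_1=1$ and $\mathcal P_1=\{0\}$.

At stage $l$, the finite set $\mathcal P_l$ consists of finitely supported measures of mass $1-\theta_l$ on $\bigcup_{i<l}\mathcal I_i^d$. Take a large $N_l$ in the infinite set above, and put $M_l=\lceil16N_l/|\mathcal P_l|\rceil$. Apply Lemma 11 to $\theta_l$, $\mathcal P_l$, $\mathcal I_l$ and $M_l$. It gives between $16N_l$ and $32N_l$ measures $P_0+\theta_lQ$ that are $R_l$-separated, where $R_l^2=e^{(1+\varepsilon)T_*(M_l)}$.

Since $T_*(M_l)/T_*(N_l)\to1$ as $N_l\to\infty$, we can take $N_l>N_{l-1}$ so large that $\lambda_{N_l}R_l^2\le1/l$. Then set

$$
\theta_{l+1}=\min\big(\theta_l/2,\ \sqrt{\lambda_{N_l}}/l\big),\qquad
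\mathcal P_{l+1}=\{P_0+(\theta_l-\theta_{l+1})Q:\ P_0\in\mathcal P_l,\ Q\in\mathcal Q(P_0)\}.
$$

Choosing a child uniformly at each stage gives an increasing sequence of measures, whose limit is a random probability measure $P_X$. The pair $(P_0,Q)$ chosen at stage $l$ is uniformly distributed. Both $P_X$ and $P_0+\theta_lQ$ dominate a common measure of mass $1-\theta_{l+1}$, so their Wasserstein distance is at most $C\theta_{l+1}$.

Let $\mu$ be the law of $P_X\otimes\delta_Y$. By convergence of empirical measures and dominated convergence, there is $n_N^0\ge N$ such that $\mathbb E\,d_W(\widehat P_X,P_X)\le\lambda_N$ for every sample size $n\ge n_N^0$. For such sizes and large $l$, Lemma 12 applies at $N=N_l$ with $\xi\le C/l+\sqrt{\lambda_{N_l}}$, which tends to zero. ∎
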